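# Robust Likelihood Ratio Tests with Pure Chi-square Limits based on a Clipped Density Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood ratio type statistics built on robust divergences usually converge to weighted sums of chi-squares, and for this reason they are often replaced by Wald-type statistics. We construct a bounded divergence for which the weights are all equal to one. It is given by one formula for all models and needs no nonparametric smoothing. Under smoothness and identifiability conditions, and provided that two level sets of the true density are null, its deviance is asymptotically chi-square for every smooth hypothesis, and its generalized posterior is calibrated without a learning rate. At a regular model its efficiency can be made arbitrarily close to one. A fixed proportion of outliers, below an explicit bound and lying where the density is low, leaves the deviance unchanged with probability tending to one. On finite sample spaces we determine all bounded, piecewise smooth proper scoring rules with the chi-square property. They correspond to convex polytopes, and only the constant ones are continuously differentiable.

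## 1 Introduction

The density power divergence of Basu et al. (1998) gives robust estimators in general parametric models without density estimation. The tests obtained from the divergence itself have a drawback: their limits are linear combinations of chi-squares, with coefficients that depend on the model and on the parameter (Basu et al., 2013). Basu et al. (2014) introduced Wald-type tests in order to recover a pure chi-square limit. In doing so one gives up the likelihood ratio form, and with it the invariance under reparametrization.

The same difficulty occurs for bounded influence tests (Heritier and Ronchetti, 1994), robust analysis of deviance (Cantoni and Ronchetti, 2001) and scoring rules (Dawid et al., 2016). Its cause is that the two matrices of the sandwich formula differ, a feature shared by the broad family of divergences studied by Roy et al. (2026). For the same reason, robust generalized posteriors (Bissiri et al., 2016; Ghosh and Basu, 2016) generally have the wrong coverage.

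The known remedies change the nature of the procedure. Some use a density estimate (Simpson, 1989). Others abandon a criterion that is a sum over the observations (Robinson et al., 2003; Wang et al., 2026). One may also use the likelihood on a region that is fixed in advance (Diks et al., 2011) or obtained from a preliminary fit (Marazzi and Yohai, 2004; Cuesta-Albertos et al., 2008).

We ask whether a single bounded divergence, defined without reference to any model, can obey Wilks' theorem. The answer is yes. The criterion is the logarithm of the density, clipped from both sides, at thresholds that depend on the density through one normalizing equation. Under conditions (A1)–(A3) of Section 3, which require smoothness, identifiability and no ties at the thresholds, we prove the following.

* The deviance is asymptotically chi-square for simple and smooth composite hypotheses, with no variance estimate or correction factor.
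* The generalized posterior has asymptotically correct coverage.
* Both conclusions survive a fixed proportion of outliers in the low density region, up to an explicit bound.

We also prove a converse. On a finite sample space, a bounded, piecewise smooth proper scoring rule obeys Wilks' theorem at almost every distribution if and only if it comes from a projection onto a polytope. Thus kinks are necessary, which explains why smooth robust divergences lack the property.

Several ingredients are old. In a location model our criterion is a skipped likelihood of the kind considered by Huber (1964), and in general its influence function is that of a truncated maximum likelihood estimator. The clipping solves a log-optimal betting problem (Kelly, 1956), and a similar formula is used in private sampling (Park et al., 2024). Theorem 1 is an instance of the optimality inequality of Bell and Cover (1980) and Li (1999). The first step of the converse adapts the curvature criterion for mixability of van Erven et al. (2012). To our knowledge, the information identity for a clipping region that moves with the parameter is new, as are its consequences for testing and the characterization by polytopes.

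Section 2 defines the divergence. Sections 3 and 4 treat simple and composite null hypotheses, and Section 5 gives the converse. The tuning parameters are discussed in Section 6, and Section 7 concludes. All proofs are in the Appendix.

## 2 Notation, Existing Concepts and the Divergence

Densities are taken with respect to a $\sigma$-finite measure $\mu$. Let $X_1,\dots,X_n$ be a random sample, modeled by $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$, with score $u$. We consider methods that maximize a sum $\sum_i\ell_\theta(X_i)$. For the density power divergence,
$$\ell_\theta=\frac1\beta f_\theta^\beta-\frac1{1+\beta}\int f_\theta^{1+\beta}\,d\mu .$$
Write $\psi=\partial\ell_\theta/\partial\theta$, $J=E(\psi u^T)$ and $K=E(\psi\psi^T)$. Under the usual conditions the estimator has asymptotic covariance $J^{-1}KJ^{-1}$. The ratio statistic for a simple hypothesis converges to a sum of $\chi^2_1$ variables weighted by the eigenvalues of $J^{-1}K$ (Kent, 1982). We therefore want $J=K$ in every model.

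A formal calculation suggests how to achieve this. Take a weight function $w$, and let $\ell_\theta=s(f_\theta/\tau_\theta)$, where $ts'(t)=w(t)$. Choose $\tau_\theta$ so that $\int W(f_\theta/\tau_\theta)\,d\mu$ is constant, where $W(t)=\int_0^tw$. Then $\psi=w\,(u-\bar u)$, with $w$ evaluated at $f_\theta/\tau_\theta$ and $\bar u=E(wu)/E(w)$. Hence
$$J-K=E\{w(1-w)(u-\bar u)(u-\bar u)^T\}.$$
The choice $w(t)=t^\beta$ gives the logarithmic form of the density power divergence (Jones et al., 2001; Fujisawa and Eguchi, 2008). The difference vanishes in every model when $w$ is an indicator.

Fix $b>0$ and $C>0$, and put $\langle y\rangle=\min\{\max(y,0),b\}$.

**Definition 1.** For a density $f$ with $(e^b-1)\mu\{f>0\}>C$, let $\tau_f$ be the largest solution of
$$\int\big(e^{\langle\log(f/\tau)\rangle}-1\big)\,d\mu=C, \tag{1}$$
and set $\ell_f=\langle\log(f/\tau_f)\rangle$. For any other density set $\tau_f=0$ and $\ell_f=b\,1_{\{f>0\}}$. The *clipped density divergence* is
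$$d(g,f)=\int g\,(\ell_g-\ell_f)\,d\mu .$$

The left side of (1) is continuous and nonincreasing in $\tau$. It is at most $1/\tau$, and it tends to $(e^b-1)\mu\{f>0\}$ as $\tau\to0$. So $\tau_f$ is well defined. We always have $0\le\ell_f\le b$, and $\ell_f$ is nondecreasing in $C$. The part of $d(g,f)$ that depends on $f$ is linear in $g$, so it can be estimated from the empirical distribution.

**Theorem 1.** *For all densities $f$ and $g$,*
$$\int g\,e^{\ell_f-\ell_g}\,d\mu\le1,\qquad d(g,f)\ge\frac{e^{-b}}2\int g\,(\ell_f-\ell_g)^2\,d\mu .$$

*Proof.* See the Appendix.

Thus $d\ge0$, with equality exactly when $\ell_f=\ell_g$ almost everywhere on $\{g>0\}$. The divergence does not distinguish densities that differ only where they are clipped. Theorem 7 shows that, on finite spaces, some such loss is unavoidable.

## 3 The Simple Null Hypothesis

Write $\ell_{\theta,c}$ for $\ell_{f_\theta}$ when $C$ is replaced by $c$. We allow a data dependent constant $\widehat C$, assuming throughout that
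$$\widehat C=C+O_P(n^{-1/2})$$
under the law being considered. Put
$$\Lambda_n(\theta)=\sum_{i=1}^n\ell_{\theta,\widehat C}(X_i),$$
and let $\widehat\theta$ maximize $\Lambda_n$ up to $o_P(1)$. Suprema are assumed to be measurable.

**Definition 2.** The clipped deviance for testing $H_0:\theta=\theta_0$ is
$$T_n=2\Big\{\sup_\Theta\Lambda_n-\Lambda_n(\theta_0)\Big\}.$$

Let $\theta_0$ be an interior point of $\Theta$. Write $f_0=f_{\theta_0}$, and let $P$ and $E$ refer to $f_0$. Suppose that $\tau_0=\tau_{f_0}>0$, and put
$$a_0=\log\tau_0,\qquad A=\{x:\tau_0<f_0(x)<e^b\tau_0\}.$$
Let $\lambda_\theta$ be $\log f_\theta$ clipped to the interval $[a_0-1,\,a_0+b+1]$. We use the following conditions.

**(A1)** On a ball around $\theta_0$ we have $|\lambda_\theta(x)-\lambda_{\theta'}(x)|\le\kappa(x)|\theta-\theta'|$, where $\int\kappa^2(1+f_0)\,d\mu<\infty$. For almost every $x\in A$, $\log f_\theta(x)$ is differentiable at $\theta_0$ with gradient $u(x)$.

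**(A2)** The sets $\{f_0=\tau_0\}$ and $\{f_0=e^b\tau_0\}$ are $\mu$-null, $P(A)>0$, and the matrix
$$J=P(A)\operatorname{Cov}(u\mid A)$$
is nonsingular.

**(A3)** The functions $\langle\log f_\theta-a\rangle$, $\theta\in\Theta$, $a\in\mathbb R$, satisfy the uniform law of large numbers under $P$. Outside each neighborhood of $\theta_0$, $d(f_0,f_\theta)$ is bounded away from zero.

Define
$$\bar u=E(u\mid A),\qquad \psi=(u-\bar u)1_A,\qquad \Delta_n=n^{-1/2}\sum_{i=1}^n\psi(X_i).$$
Then $E\psi=0$ and $E\psi\psi^T=J$, so $\Delta_n\to N_p(0,J)$ in law. The next theorem shows that the same matrix is the curvature of the criterion.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) Under $H_0$, for every sequence $\eta_n\to0$ and uniformly in $|h|\le\eta_n\sqrt n$,*
$$\Lambda_n(\theta_0+n^{-1/2}h)-\Lambda_n(\theta_0)=h^T\Delta_n-\tfrac12h^TJh+o_P(1+|h|^2). \tag{2}$$

*(ii) Under $H_0$, $\sqrt n(\widehat\theta-\theta_0)=J^{-1}\Delta_n+o_P(1)$, and $T_n\to\chi^2_p$ in law.*

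*(iii) If the model is differentiable in quadratic mean at $\theta_0$, then under $\theta_n=\theta_0+n^{-1/2}h_0$ the limit of $T_n$ is the noncentral law $\chi^2_p(h_0^TJh_0)$.*

*Proof.* See the Appendix.

*Remark.* Any band $t_1<f_0<t_2$ of positive probability, with $0<t_1<t_2<\infty$, is the set $A$ for some choice of $b$ and $C$. At a regular model, therefore, $J$ tends to the Fisher information as the band widens.

The power is also the best that a Wald-type test can have if its estimator ignores the observations outside $A$. Indeed, let $\varphi$ be an influence function with $E\varphi=0$ and $E\varphi u^T=I_p$ that vanishes outside $A$. Then $E\varphi\psi^T=I_p$, and the Cauchy–Schwarz inequality gives $\operatorname{Cov}\varphi\ge J^{-1}$.

Expansion (2) also settles the calibration of the generalized posterior, by the argument familiar from Chernozhukov and Hong (2003).

**Theorem 3.** *Assume (A1)–(A3), and let $\pi$ be a prior probability density that is continuous and positive at $\theta_0$. Under $\theta_0$, the total variation distance between the law with density proportional to $\pi(\theta)e^{\Lambda_n(\theta)}$ and $N_p(\widehat\theta,(nJ)^{-1})$ tends to zero in probability.*

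*Proof.* See the Appendix.

By Theorem 2, $(nJ)^{-1}$ is also the asymptotic covariance of $\widehat\theta$. So equal-tailed credible intervals for any linear function of $\theta$ have asymptotically the nominal coverage.

*Remark.* When $C$ is fixed there is a finite sample counterpart. By Theorem 1, $\int e^{\Lambda_n(\theta)-\Lambda_n(\theta_0)}\pi(\theta)\,d\theta$ is a nonnegative supermartingale under $H_0$, starting at one. The probability that it ever exceeds $1/\alpha$ is at most $\alpha$. This does not require (A1)–(A3).

The conditions are easy to check in exponential families.

**Proposition 1.** *In a minimal exponential family, with $\theta_0$ interior to the natural parameter space and $\tau_0>0$, condition (A2) implies (A1) and (A3).*

*Proof.* See the Appendix.

**Example 1.** Consider the exponential distribution with mean $\theta$. Let $z=z(\theta)$ solve $\theta(e^z-1-z)=C$. As long as $z\le b$,
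$$\ell_{\theta,C}(x)=\Big(z-\frac x\theta\Big)_+,\qquad J=\frac1{\theta^2}\Big(1-e^{-z}-\frac{z^2}{e^z-1}\Big).$$
Condition (A2) holds, so $T_n\to\chi^2_1$. The trimming point $z$ varies with $\theta$, and equation (1) prescribes the variation that makes the criterion both consistent and correctly scaled.

## 4 The Composite Null Hypothesis

Let $\Theta_0=\{\theta\in\Theta:m(\theta)=0\}$, where $m:\mathbb R^p\to\mathbb R^r$ is continuously differentiable. Suppose that $\theta_0\in\Theta_0$ and that the $p\times r$ matrix $M=\partial m^T(\theta_0)/\partial\theta$ has rank $r$.

**Definition 3.** The clipped deviance for testing $H_0:\theta\in\Theta_0$ is
$$T_n=2\Big\{\sup_\Theta\Lambda_n-\sup_{\Theta_0}\Lambda_n\Big\}.$$

The statistic depends neither on the parametrization nor on the way the restrictions are written.

**Theorem 4.** *Assume (A1)–(A3). Under $\theta_0$, $T_n\to\chi^2_r$ in law. If the model is differentiable in quadratic mean at $\theta_0$, then under $\theta_n=\theta_0+n^{-1/2}h_0$,*
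$$T_n\to\chi^2_r\big(h_0^TM(M^TJ^{-1}M)^{-1}M^Th_0\big).$$

*Proof.* See the Appendix.

In their data examples, Basu et al. (2014) compare the analysis of the full data with that of the outlier deleted data. For the clipped deviance the two can agree exactly. Given a neighborhood $U$ of $\theta_0$ and a number $C'>C$, put
$$O=\{x:\ell_{\theta,C'}(x)=0\text{ for all }\theta\in U\},\qquad D_U=\inf_{\theta\notin U}d(f_0,f_\theta).$$

**Theorem 5.** *Assume (A1)–(A3), and let $\rho<D_U/b$. Append to the sample at most $\rho n$ points of $O$, chosen in any way, possibly after seeing the sample.*

*(i) Under $\theta_0$, with probability tending to one, the deviance of the enlarged sample equals that of the original sample, computed with the same $\widehat C$. The conclusions of Theorems 3 and 4 hold for the enlarged sample.*

*(ii) If $\kappa$ is bounded, those conclusions remain true after appending a further $o(\sqrt n)$ points located anywhere.*

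*Proof.* See the Appendix.

The proportion of outliers does not have to be estimated, because the sample size does not appear in $T_n$.

The identity $J=K$ is additive, so it extends to regression. Let $(Z_i,X_i)$ be independent copies of $(Z,X)$, where $X$ has conditional density $f_\theta(\cdot\mid Z)$. Keep $C$ fixed and put $\Lambda_n(\theta)=\sum_i\ell_{f_\theta(\cdot\mid Z_i)}(X_i)$. The quantities $\tau_0$, $A$, $\psi$ and $J$ now depend on the covariate value $z$.

**Theorem 6.** *Suppose that, for almost every $z$:*

* *$\tau_0(z)>0$ and $P(A\mid z)>0$, and the two level sets in (A2) are null;*
* *the Lipschitz and differentiability requirements of (A1) hold, with a ball and a constant $\kappa$ that depend on neither $x$ nor $z$.*

*Suppose also that $J=EJ(Z)$ is nonsingular, that $\Lambda_n/n$ obeys the uniform law of large numbers, and that $E\,d(f_0(\cdot\mid Z),f_\theta(\cdot\mid Z))$ is bounded away from zero outside each neighborhood of $\theta_0$. Then the conclusions of Theorems 2–4 hold.*

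*Proof.* See the Appendix.

### 4.1 The Normal Distribution

For the $N(\xi,\sigma^2)$ model, let $z=z(\sigma)$ solve
$$\sigma\big[\sqrt{2\pi}\,e^{z^2/2}\{2\Phi(z)-1\}-2z\big]=C .$$
As long as $z^2\le2b$,
$$\ell_{\theta,C}(x)=\frac12\Big(z^2-\frac{(x-\xi)^2}{\sigma^2}\Big)_+,\qquad J=\frac1{\sigma^2}\operatorname{diag}\Big(F_3,\ 3F_5-\frac{F_3^2}{F_1}\Big),$$
where $F_j=\Pr(\chi^2_j\le z^2)$. For smaller $\sigma$ the upper clipping becomes active and keeps the criterion bounded. By Proposition 1, Theorems 2–5 apply to every smooth hypothesis on $(\xi,\sigma)$.

We now evaluate the bound of Theorem 5 for remote outliers. Let $U$ be the set of $\theta$ for which $\ell_{\theta,C'}$ vanishes on $\{|x-\xi_0|\ge R\}$. For large $R$ it is a neighborhood of $\theta_0$. Each $\ell_{\theta,C'}$ is concave on its support and has integral at most $C'$. If $\theta\notin U$, it follows that $\ell_{\theta,C'}\le4C'/R$ on $\{|x-\xi_0|\le R/2\}$. Therefore
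$$\liminf_{R\to\infty}D_U\ge E\ell_{\theta_0,C}=\tfrac12(z^2F_1-F_3).$$

Take $z(\sigma_0)=3$, which corresponds to $C\approx219\sigma_0$, and $b=4.5$. The efficiency is then 0.97 for $\xi$ and 0.86 for $\sigma$, and $E\ell_{\theta_0,C}/b>0.889$. So sufficiently remote outliers may make up 47% of the enlarged sample without changing the statistic.

### 4.2 The Weibull Distribution

Let $f_\theta(x)=(\gamma/\sigma)(x/\sigma)^{\gamma-1}e^{-(x/\sigma)^\gamma}$ for $x>0$. The conditions hold for all $\theta_0$, $b$ and $C$, including shapes $\gamma_0<1$, where the density is unbounded.

In (A1) we may take $\kappa$ to be a multiple of $1+|\log x|$ on a bounded interval and zero elsewhere. Condition (A2) holds because $f_0$ is analytic and nonconstant, $A$ is open and nonempty, and $1,u_1,u_2$ are linearly independent analytic functions.

The functions in (A3) are unimodal and have total variation at most $2b$, so the uniform law of large numbers follows from the Glivenko–Cantelli theorem. Finally, suppose that $d(f_0,f_{\theta_j})\to0$. By Theorem 1, $\log f_{\theta_j}$ converges to $\log f_0$ in measure on $A$, up to additive constants. These functions are concave in $y=\log x$, so the convergence is pointwise on $A$. Their second differences with step $t$ are $-\sigma_j^{-\gamma_j}e^{\gamma_jy}(e^{\gamma_jt}-1)^2$. Evaluating them at two values of $y$ gives $\theta_j\to\theta_0$.

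## 5 A Characterization of the Chi-square Property

Let the sample space be $\{1,\dots,k\}$, and let $\mathcal P$ be the set of strictly positive probability vectors. Products, quotients and logarithms of vectors are taken coordinatewise, and a dot denotes the inner product.

A *proper scoring rule* is a map $S:\mathcal P\to\mathbb R^k$ such that $f\cdot S(f)\ge f\cdot S(g)$ for all $f,g$. It gives the criterion $\ell_\theta=S(f_\theta)$ in every model. We call $S$ *piecewise smooth* if it is locally Lipschitz and is $C^1$ on each of finitely many connected open sets whose union has full measure in $\mathcal P$.

Consider a one-parameter model through $f$ with score $u$, where $f\cdot u=0$. The derivative of the criterion is $\psi=dS_f(fu)$, and we put
$$J_f(u)=f\cdot(u\psi),\qquad K_f(u)=f\cdot\psi^2 .$$
When $J_f(u)>0$, the chi-square weight of Section 2 is $K_f(u)/J_f(u)$. We say that $S$ has the *Wilks property* if, for almost every $f$, $K_f(u)=J_f(u)$ for all $u$.

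**Theorem 7.**

*(i) A map $S$ is a bounded, piecewise smooth proper scoring rule with the Wilks property if and only if there is a convex polytope $Q\subset(0,\infty)^k$ such that*
$$S(f)=\log q(f),\qquad q(f)=\arg\max_{q\in Q}\ f\cdot\log q. \tag{3}$$

*(ii) Every such rule is constant on some nonempty open set. If it is $C^1$ on all of $\mathcal P$, it is constant.*

*(iii) Let $k\ge3$, and let $S$ be a proper rule of class $C^2$ with $J_f(u)>0$ for all $f$ and all $u\ne0$. If $K_f(u)/J_f(u)$ depends only on $f$, then $S(f)=\lambda\log f+v$ for a constant $\lambda>0$ and a fixed vector $v$.*

*Proof.* See the Appendix.

The clipped density divergence corresponds to the polytope
$$Q=\Big\{q:\ 1\le q\le e^b,\ \sum_x(q_x-1)\le C\Big\}.$$
Part (ii) rules out every nonconstant bounded smooth rule, including the density power divergences with $\beta>0$. Part (iii) shows that a bounded, smooth and nondegenerate rule cannot be repaired in all models by a scalar factor depending only on $f$. A related integrability argument appears in Navas (2026).

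## 6 On the Choice of the Tuning Parameters

The constant $C$ has the units of $\mu$, so in continuous models it should reflect the scale of the data. One way to choose it is to start from a robust pilot estimate $\widetilde\theta$, such as a minimum density power divergence estimate. Choose $\tau$ so that $\{f_{\widetilde\theta}\le\tau\}$ has a prescribed small probability under $f_{\widetilde\theta}$, and let $\widehat C$ be the left side of (1).

In a location-scale family this gives a fixed multiple of the pilot scale, and the test is affine invariant when the pilot is equivariant. The pilot need not be consistent for the true scale. Theorems 2–5 only require $\widehat C$ to settle at rate $n^{-1/2}$ on some value $C$ for which the conditions hold.

The constant $b$ bounds the contribution of any one observation. For bounded densities it is natural to take the smallest $b$ that leaves the mode unclipped, as in Section 4.1.

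## 7 Concluding Remarks

We have shown that a likelihood ratio type test can be robust, free of smoothing and asymptotically chi-square, with one divergence serving all models that satisfy (A1)–(A3). On finite sample spaces we have described all bounded, piecewise smooth rules with this property.

There is a price. The influence function jumps at the boundary of $A$, and its supremum can exceed that of a smooth estimator of equal efficiency. For the normal mean at 97% efficiency it is about $3.1\sigma$, against about $1.9\sigma$ for the density power divergence. The criterion is not concave in general. In discrete models, parameter values at which a probability equals one of the thresholds are excluded by (A2). We have not studied the finite sample accuracy of the chi-square approximation.

## Appendix

Throughout, $B$ denotes a finite constant whose value may change.

**Proof of Theorem 1.** Put $q_f=e^{\ell_f}$, so that $1\le q_f\le e^b$ and $\int(q_f-1)\,d\mu\le C$. If $\tau_g=0$, then $q_f\le q_g$ on $\{g>0\}$, and the first inequality is clear. Otherwise
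$$1-\int g\,\frac{q_f}{q_g}\,d\mu=\int\Big(\frac g{q_g}-\tau_g\Big)(q_g-q_f)\,d\mu+\tau_g\int(q_g-q_f)\,d\mu. \tag{4}$$
The last integral is nonnegative, because $\int(q_g-1)\,d\mu=C$. The first integrand on the right vanishes where $\tau_g\le g\le e^b\tau_g$. Both of its factors are nonpositive where $g<\tau_g$, and both are nonnegative where $g>e^b\tau_g$. This proves the first inequality.

With $y=\ell_f-\ell_g$ we have
$$d(g,f)=\int g\,(e^y-1-y)\,d\mu+\Big(1-\int g\,e^y\,d\mu\Big). \tag{5}$$
Since $e^y-1-y\ge e^{-b}y^2/2$ for $y\ge-b$, the second inequality follows. ∎

The information identity comes from the fact that the last term of (5) is of smaller than second order. Write $\delta=\theta-\theta_0$, and let $a(\theta,c)$ be $\log\tau_{f_\theta}$ when $C$ is replaced by $c$.

**Lemma 1.** *Assume (A1) and (A2). As $\epsilon=|\delta|+|c-C|\to0$,*
$$a(\theta,c)-a_0=\bar u^T\delta-\frac{\tau_0(c-C)}{P(A)}+o(\epsilon), \tag{6}$$
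$$E(\ell_{\theta_0,c}-\ell_{\theta,c})=\tfrac12\delta^TJ\delta+o(\epsilon^2). \tag{7}$$

*Proof.* Write $\lambda_0=\lambda_{\theta_0}$. For $|a-a_0|\le1$ we have $\langle\log f_\theta-a\rangle=\langle\lambda_\theta-a\rangle$. Let $\theta$ lie in the ball of (A1), with $|\delta|\le1/4$, and let $|a-a_0|\le1/2$. Then this function vanishes outside
$$N=\{\lambda_0>a_0-3/4\}\cup\{\kappa\ge1\},$$
and $\mu(N)<\infty$ by Markov's inequality.

The function $\langle\lambda_\theta(x)-a\rangle$ is Lipschitz in $(\theta,a)$ with constant $\kappa(x)+1$. For almost every $x\notin A$ it is constant near $(\theta_0,a_0)$, because the two level sets are null. Hence, for almost every $x$, it is differentiable at $(\theta_0,a_0)$ with gradient $(u,-1)1_A$.

Put $\Psi(\theta,a)=\int(e^{\langle\log f_\theta-a\rangle}-1)\,d\mu$. Dominated convergence, with dominating function $e^b(\kappa+1)1_N$, gives
$$\Psi(\theta,a)=C+\frac{P(A)}{\tau_0}\{\bar u^T\delta-(a-a_0)\}+o(|\delta|+|a-a_0|).$$
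Fix $\eta>0$, and let $a_\pm-a_0$ be the linear term of (6) plus or minus $\eta\epsilon$. For small $\epsilon>0$ we obtain $\Psi(\theta,a_-)>c>\Psi(\theta,a_+)$. Since $\Psi$ is nonincreasing in $a$, this proves (6).

Now put
$$v=\lambda_0-a(\theta_0,c),\qquad v'=\lambda_\theta-a(\theta,c),\qquad y=\langle v'\rangle-\langle v\rangle .$$
By (6), $|y|\le|v'-v|\le B(\kappa+1)\epsilon$, and $(y-\delta^T\psi)/\epsilon\to0$ almost everywhere. As $|y|\le b$, dominated convergence gives
$$E(e^y-1-y)=\tfrac12\delta^TJ\delta+o(\epsilon^2).$$

By (5), it remains to show that $1-Ee^y=o(\epsilon^2)$. Apply (4) with $g=f_0$ and $f=f_\theta$, and write $\tau=e^{a(\theta_0,c)}$. The last term of (4) is zero, since both densities satisfy (1) with the same constant $c$. The remaining integrand vanishes except in two cases.

* If $v<0<v'$, then $x\in N$, and the integrand is $(\tau-f_0)(e^{\langle v'\rangle}-1)$. When $\lambda_0=\log f_0$ we have $\tau-f_0\le\tau|v|$, and otherwise $|v|\ge1/2$. So $\tau-f_0\le2\tau|v|$, and the integrand is at most $2\tau e^b(v'-v)^2$.
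* If $v'<b<v$, the integrand is $(e^{-b}f_0-\tau)(e^b-e^{\langle v'\rangle})$. In the same way $e^{-b}f_0-\tau\le2e^{-b}f_0(v-b)$. So the integrand is at most $2f_0(v'-v)^2$.

Thus the integrand divided by $\epsilon^2$ is dominated by the integrable function $B(\kappa+1)^2(\tau_01_N+f_0)$. For almost every $x$, both $v$ and $v'$ tend to $\lambda_0-a_0\notin\{0,b\}$, so neither case occurs once $\epsilon$ is small. Dominated convergence proves (7). ∎

**Proof of Theorem 2.** Let $P_n$ be the empirical distribution and $\mathbb G_n=\sqrt n(P_n-P)$. For $(\theta,a)$ near $(\theta_0,a_0)$, put $s=\sqrt n(|\delta|+|a-a_0|)$ and
$$R_n(\theta,a)=\sqrt n\,\mathbb G_n\big[\langle\lambda_\theta-a\rangle-\langle\lambda_0-a_0\rangle-\{\delta^Tu-(a-a_0)\}1_A\big].$$
The functions $\langle\lambda_\theta-a\rangle$ are Lipschitz in a Euclidean parameter, with a constant in $L^2(P)$, and are almost surely differentiable at $(\theta_0,a_0)$. For such a class, and for every $L>0$,
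$$\sup_{s\le L}|R_n|=o_P(1),\qquad E\sup_{s\le L}|R_n|\le BL,$$
with $B$ independent of $L$ and $n$ (van der Vaart, 1998, Lemma 19.31 and the proof of Corollary 5.53). Summing the second bound over the shells $2^jL<s\le2^{j+1}L$ gives
$$E\sup_{s>L}\frac{|R_n|}{s^2}\le\frac{4B}L .$$
Hence $R_n=o_P(1+s^2)$ uniformly.

Take $\theta=\theta_0+n^{-1/2}h$ with $|h|\le\eta_n\sqrt n$, and $|c-C|\le Ln^{-1/2}$ with $L$ fixed. With $y$ as in Lemma 1,
$$\sum_iy(X_i)=\sqrt n\,\mathbb G_ny+nEy .$$
Apply the bound on $R_n$ at $(\theta,a(\theta,c))$ and at $(\theta_0,a(\theta_0,c))$. Together with (6), it shows that the first term is $h^T\Delta_n+o_P(1+|h|^2)$. By (7) the second is $-\frac12h^TJh+o(1+|h|^2)$. Both statements are uniform in $h$ and $c$, so we may substitute $c=\widehat C$. This proves (i).

Next we control distant values of $\theta$. Monotonicity in $c$ gives
$$\int|\ell_{\theta,c}-\ell_{\theta,C}|\,d\mu\le\int|e^{\ell_{\theta,c}}-e^{\ell_{\theta,C}}|\,d\mu\le|c-C| .$$
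For every $t>0$ it follows that
$$\sup_\theta E|\ell_{\theta,c}-\ell_{\theta,C}|\le t|c-C|+bP(f_0>t),$$
so the left side tends to zero as $c\to C$. Each $\ell_{\theta,c}$ belongs to the class in (A3) or is a pointwise limit of its members. Therefore, for every neighborhood $V$ of $\theta_0$,
$$\sup_{\theta\notin V}\{\Lambda_n(\theta)-\Lambda_n(\theta_0)\}\le-n\Big\{\inf_{\theta\notin V}d(f_0,f_\theta)+o_P(1)\Big\}. \tag{8}$$
Consequently we can choose $\eta_n\to0$ so slowly that $\eta_n\sqrt n\to\infty$ and, with probability tending to one,
$$\sup_{|\delta|>\eta_n}\{\Lambda_n(\theta)-\Lambda_n(\theta_0)\}\le-\sqrt n. \tag{9}$$

Since $J$ is positive definite, (2) and (9) show that all $\theta$ with $\Lambda_n(\theta)\ge\Lambda_n(\theta_0)-1$ lie within $O_P(n^{-1/2})$ of $\theta_0$. Maximizing the quadratic in (2) gives $\sqrt n(\widehat\theta-\theta_0)=J^{-1}\Delta_n+o_P(1)$ and $T_n=\Delta_n^TJ^{-1}\Delta_n+o_P(1)$. This proves (ii).

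For (iii), the laws under $\theta_n$ are contiguous to those under $\theta_0$. The bounds above were uniform in $c$, so they remain valid. The quadratic mean score agrees with $u$ almost everywhere on $A$, and $E\psi u^T=J$. Le Cam's third lemma gives $\Delta_n\to N_p(Jh_0,J)$, and the result follows. ∎

**Proof of Theorem 3.** In the variable $h$, the posterior density is proportional to
$$\pi(\theta_0+n^{-1/2}h)\exp\{\Lambda_n(\theta_0+n^{-1/2}h)-\Lambda_n(\theta_0)\}.$$
With probability tending to one, its integral over $|h|>\eta_n\sqrt n$ is at most $n^{p/2}e^{-\sqrt n}$, by (9). On the remaining set, (2) bounds it by $B\exp(h^T\Delta_n-h^TJh/4)$. On bounded sets its ratio to $\pi(\theta_0)\exp(h^T\Delta_n-h^TJh/2)$ tends uniformly to one in probability.

Since $\Delta_n=O_P(1)$, the $L^1$ distance between these two functions tends to zero in probability. Normalizing, and using $\sqrt n(\widehat\theta-\theta_0)=J^{-1}\Delta_n+o_P(1)$, completes the proof. ∎

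**Proof of Theorem 4.** Since $\theta_0\in\Theta_0$, both suprema may be restricted to $|h|=O_P(1)$, as in the proof of Theorem 2. By the implicit function theorem, the sets $\sqrt n(\Theta_0-\theta_0)$ converge, uniformly on bounded sets, to $\{h:M^Th=0\}$. Hence (2) gives
$$\begin{aligned}T_n&=\min_{M^Th=0}(h-J^{-1}\Delta_n)^TJ(h-J^{-1}\Delta_n)+o_P(1)\\&=\Delta_n^TJ^{-1}M(M^TJ^{-1}M)^{-1}M^TJ^{-1}\Delta_n+o_P(1).\end{aligned}$$
The vector $M^TJ^{-1}\Delta_n$ is asymptotically normal with covariance $M^TJ^{-1}M$. Its asymptotic mean is zero under $\theta_0$ and $M^Th_0$ under $\theta_n$. ∎

**Proof of Theorem 5.** Let $\Lambda_n^+$ be the criterion of the enlarged sample. With probability tending to one, $\widehat C\le C'$, and then $\Lambda_n^+=\Lambda_n$ on $U$. Each appended point contributes at most $b$, so (8) gives
$$\sup_{\theta\notin U}\{\Lambda_n^+(\theta)-\Lambda_n^+(\theta_0)\}\le-n\{D_U-\rho b+o_P(1)\}.$$
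Thus, for both samples, the suprema over $\Theta$ and $\Theta_0$ may be restricted to $U$, and the deviances agree. Moreover $\Lambda_n^+$ satisfies (2) and (9), which are all that the proofs of Theorems 3 and 4 use. The error terms depend only on the original sample, so contiguity applies as before.

For (ii), each further point contributes at most $b$ to $\Lambda^+_n(\theta)-\Lambda^+_n(\theta_0)$ in absolute value. Near $\theta_0$ it contributes at most $B(|\delta|+|\widehat C-C|)$, by (6) and the boundedness of $\kappa$. The total is $o(\sqrt n)$ globally and $o_P(1+|h|)$ locally. So (2) and (9) continue to hold. ∎

**Proof of Theorem 6.** Shrink the ball so that $\kappa|\delta|\le1/4$ on it. Fix $z$, and write $a(\theta)=a(\theta,C)$. With $t=\kappa|\theta-\theta'|$ we have
$$\Psi(\theta,a+t)\le\Psi(\theta',a)\le\Psi(\theta,a-t),$$
as long as the second arguments lie within distance one of $a_0$. Also $a(\theta)=\sup\{a:\Psi(\theta,a)\ge C\}$. Taking $\theta'=\theta_0$ gives $|a(\theta)-a_0|\le1/4$, and then in general $|a(\theta)-a(\theta')|\le\kappa|\theta-\theta'|$. So the criterion of one observation is Lipschitz in $\theta$ with constant $2\kappa$.

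The proof of Lemma 1, which does not use the nonsingularity of $J$, applies for almost every $z$ with $N=\{\lambda_0>a_0-3/4\}$. It shows that the criterion is almost surely differentiable at $\theta_0$ with gradient $\psi$, and that (7) holds conditionally on $z$.

Markov's inequality gives $\tau_0\mu(N)\le e$. The bounds in that proof therefore show that the conditional divergence is at most $B|\delta|^2$, with $B$ independent of $z$. By dominated convergence, (7) holds unconditionally with $J=EJ(Z)$.

The empirical process bounds in the proof of Theorem 2 apply directly to this Lipschitz class and give (2). Relation (8) follows from the assumptions. The remaining arguments are unchanged. ∎

**Proof of Proposition 1.** The conditions are unaffected by a diffeomorphic change of parameter, so let $\theta$ be the natural parameter and $t(x)$ the sufficient statistic. Let $f^*$ be the supremum of $f_\theta$ over a ball around $\theta_0$ of small radius $\eta$. Then $f^*\le Bf_0e^{\eta|t|}$, so $\int(1+|t|)^2f^*\,d\mu<\infty$. Take
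$$\kappa=B(1+|t|)\,1_{\{f^*>\tau_0/e\}}.$$
The indicator is at most $ef^*/\tau_0$, and (A1) follows.

The functions $\log f_\theta-a$ lie in a translate of a finite dimensional vector space. Their clipped versions form a bounded VC-subgraph class and obey the uniform law of large numbers.

If $d(f_0,f_{\theta_j})\to0$, Theorem 1 gives constants $c_j$ such that $(\theta_j-\theta_0)^Tt-c_j\to0$ in $P$-measure on $A$. Since $J$ is nonsingular, $1$ and the coordinates of $t$ are linearly independent on $A$. On a finite dimensional space, convergence in measure implies convergence of the coefficients. Hence $\theta_j\to\theta_0$, which proves (A3). ∎

**Proof of Theorem 7.** Let $Q\subset(0,\infty)^k$ be any compact convex set. By strict concavity, the maximizer $q(f)$ in (3) is unique. It is characterized in $Q$ by
$$\frac f{q(f)}\cdot q\le1\quad\text{for all }q\in Q. \tag{10}$$

*Sufficiency in (i).* Let $Q$ be a polytope. The rule (3) is bounded and proper. For $q=q(f)$ and $q'=q(f')$, adding the two inequalities (10) gives $(q-q')\cdot(f/q-f'/q')\ge0$, that is,
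$$\sum_x\frac{f'_x(q_x-q'_x)^2}{q_xq'_x}\le\sum_x\frac{(f_x-f'_x)(q_x-q'_x)}{q_x}.$$
So the rule is locally Lipschitz.

For a face $F$ of $Q$, consider the set of $f$ for which $q(f)$ lies in the relative interior of $F$. By (10) these sets are semialgebraic. Their interiors therefore have finitely many components, whose union has full measure. On such a component,
$$\frac f{q(f)}\cdot v=0\quad\text{for every }v\text{ parallel to }F,$$
and the implicit function theorem shows that $q(f)$ is smooth there. Differentiating in the direction $fu$ gives $\{f(u-\psi)/q\}\cdot v=0$. The derivative of $q(f)$ in this direction is $q\psi$, which is parallel to $F$. Taking $v=q\psi$ gives $J_f(u)=K_f(u)$.

*Necessity, step 1: the derivative is a projection.* Let $S$ be a continuous proper rule. The function $G(f)=f\cdot S(f)=\max_gf\cdot S(g)$ is convex and has the continuous subgradient $S(f)$. So it is $C^1$, with $dG_f(v)=v\cdot S(f)$.

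On an open set where $S$ is $C^1$, it follows that $f\cdot dS_f=0$ and that $G$ is $C^2$, with Hessian form $J_f(u)$ in the direction $fu$. Thus $\Pi_f:u\mapsto\psi$ is a self-adjoint operator on the mean zero vectors in $L^2(f)$.

Now let $S$ be bounded and piecewise smooth, with pieces $O_1,\dots,O_L$, and let it have the Wilks property. By continuity, $K_f=J_f$ throughout each $O_j$. This says that $\Pi_f^2=\Pi_f$. So $\Pi_f$ is an orthogonal projection, and its rank is constant on each $O_j$.

*Step 2: the rule comes from a convex set.* Step 1 gives $J_f(u)\le f\cdot u^2$ almost everywhere, and the right side is the Hessian form of $f\cdot\log f$. The function $f\cdot\log f-G(f)$ thus has a locally Lipschitz gradient and an almost everywhere nonnegative Hessian. By mollification it is convex. Hence
$$G(r)-r\cdot S(f)\le r\cdot\log(r/f)\quad\text{for all }r,f\in\mathcal P.$$
Given $f$ and $g$, take $r$ proportional to $fe^{S(g)-S(f)}$. Since $r\cdot S(g)\le G(r)$,
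$$\log\big(f\cdot e^{S(g)-S(f)}\big)=r\cdot\{S(g)-S(f)\}-r\cdot\log(r/f)\le0 .$$
Let $Q$ be the closed convex hull of the vectors $e^{S(g)}$. It is a compact subset of $(0,\infty)^k$, because $S$ is bounded. We have shown that $e^{S(f)}$ satisfies (10). So (3) holds with this $Q$.

*Step 3: finitely many points suffice.* Let $\nu(f)\in\mathcal P$ be the vector proportional to $f/q(f)$. By (10), $q(f)$ maximizes $\nu(f)\cdot q$ over $Q$.

The map $\nu$ is locally Lipschitz, and it is onto $\mathcal P$. Indeed, given $w\in\mathcal P$, let $q^*$ maximize $w\cdot q$ over $Q$, and put $f=wq^*/(w\cdot q^*)$. Then (10) gives $q(f)=q^*$, so $\nu(f)=w$.

On $O_j$, the derivative of $f/q(f)$ in the direction $fu$ is $(f/q)(u-\Pi_fu)$. If $\Pi_f$ has positive rank on $O_j$, the derivative of $\nu$ is therefore singular throughout $O_j$. By Sard's theorem for $C^1$ maps between spaces of equal dimension, $\nu(O_j)$ is null. The image of the complement of $\bigcup_jO_j$ is also null, since $\nu$ is locally Lipschitz.

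Hence almost every $w\in\mathcal P$ is the image of a point in a piece of rank zero. On such a piece $q(f)$ is a constant vector $g_j\in Q$. It follows that
$$\max_{q\in Q}w\cdot q=\max_jw\cdot g_j$$
for almost every $w$, and by continuity for every probability vector $w$.

By the minimax theorem, each $q\in Q$ is then dominated coordinatewise by a point of the polytope $Q'=\operatorname{conv}\{g_j\}\subset Q$. The objective in (3) is strictly increasing in each coordinate, so $q(f)\in Q'$. Thus (3) holds with $Q'$, which proves (i).

*Part (ii).* Step 3 shows that at least one piece has rank zero, and $S$ is constant on it. If $S$ is $C^1$ on $\mathcal P$, we may take $\mathcal P$ as the only piece.

*Part (iii).* Write $K_f=\lambda(f)J_f$. Then $\Pi_f^2=\lambda(f)\Pi_f$. As $\Pi_f$ is positive definite, it equals $\lambda(f)$ times the identity, and $\lambda$ is positive and $C^1$. Equivalently, $dS_x=\lambda\,d\log f_x$ for each coordinate $x$. Taking exterior derivatives gives $d\lambda\wedge d\log f_x=0$ for every $x$. When $k\ge3$ the forms $d\log f_1$ and $d\log f_2$ are linearly independent, so $d\lambda=0$. Hence $S(f)-\lambda\log f$ is constant. ∎
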